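# Smooth depth contours for infinitely divisible normal mixtures with a convex jump rate

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62H05; secondary 60E07, 52A20

**Keywords:** Halfspace depth; Smooth contour; Directional quantile; Infinite divisibility; Characterization

**Abstract.** Kong and Zuo showed that smooth Tukey depth contours determine a distribution, but left open which non-elliptical distributions have them. We give a condition on the jumps of a distribution in place of the known conditions on its density. Let $Y$ be a nondegenerate centered normal mixture with an infinitely divisible random covariance matrix. Suppose that the rate of jumps larger than one in the variance of $a^TY$ is convex in $a$. Let $X=WY$, where $W>0$ is independent of $Y$ and $\log W$ is constant or log-concave. We prove that every directional quantile of $X$ above the median is a norm of the direction. The depth contours of $X$ are either all smooth or all non-smooth, and we determine which case occurs. They are smooth whenever $Y$ has a finite mean, and then they characterize the law of $X$ among all distributions. The results apply to linear combinations of independent symmetric generalized hyperbolic vectors of index at most $-1/2$ and symmetric tempered stable vectors of index at least one. The last bound is sharp.

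## 1. Introduction

The contours of the Tukey depth [22] serve as quantiles in several dimensions, but they may carry less information than univariate quantiles do. They determine an empirical distribution [21], while Nagy [15] found distinct distributions with the same depth. Information can be lost where a contour has a corner. Kong and Zuo [12] proved, under mild regularity conditions, that nothing is lost if all contours are smooth. They verified smoothness for elliptical distributions and suggested that it might be common, but found no wider condition for it. Brunel [4] asked the closely related question of which distributions have subadditive directional quantiles. In risk theory this is the subadditivity of Value-at-Risk over linear portfolios.

The main published answers are of two kinds; see Nagy, Schütt and Werner [16]. If all projections have the same law up to scale, as for symmetric stable laws, the contours can be computed [5]. Otherwise one uses the theorem of Meyer and Reisner [14] on symmetric convex bodies, which extends to symmetric log-concave measures and, by Bobkov [2], to a range of heavy-tailed convex measures. These measures have densities with convex level sets. Neither approach applies even to two independent normal inverse Gaussian coordinates. For heavy tails there are also results on extreme quantiles [6] and comparisons of weighted sums of identically distributed variables [10,13].

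We show that a convexity condition on the Lévy measure makes the directional quantiles subadditive at every level above the median and in every dimension. The condition is preserved by linear maps and independent sums, and the conclusion survives multiplication by a common random scale with log-concave logarithm. Within the resulting class we give a necessary and sufficient condition for smooth contours. We also prove a partial converse for Lévy processes.

## 2. Definitions and notation

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, with distribution $P$. Its Tukey depth, depth contours and upper directional quantiles are

$$d(x,P)=\inf_{|a|=1}\mathbb P[a^TX\ge a^Tx],\qquad D(p)=\{x:d(x,P)\ge p\},$$

$$q_p(a)=\inf\{t:\mathbb P[a^TX>t]\le p\}.$$

A *tangent halfspace* of a convex body is a closed halfspace that meets the body but not its interior. The body is *smooth* if each boundary point lies in only one tangent halfspace. A random vector is *nondegenerate* if it is not concentrated on a hyperplane. The letter $G$ denotes a standard normal variable or vector, independent of everything else.

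We say that $Y$ has a *convex jump rate* if

$$-\log \mathbb E e^{ia^TY}=\frac12a^T\Sigma a+\frac12\int_0^\infty e^{-y/2}\Lambda(a/\sqrt y)\,dy,\qquad a\in\mathbb R^d, \tag{2.1}$$

where $\Sigma$ is positive semidefinite and $\Lambda:\mathbb R^d\to[0,\infty)$ is even and convex, with $\Lambda(0)=0$.

The name comes from the following case. Let $Y=S^{1/2}G$, where $S$ is an infinitely divisible positive semidefinite matrix with drift $\Sigma$ and Lévy measure $\Pi$. Then (2.1) holds with

$$\Lambda(a)=\Pi\{s:a^Tsa>1\},$$

and the only requirement is that this function be convex. It is clear from (2.1) that the property is preserved by linear maps, independent sums and the concatenation of independent vectors.

Let $T_a\ge0$ be the infinitely divisible variable with

$$\mathbb E e^{-sT_a}=\exp\Big\{-s\int_0^\infty e^{-sy}\Lambda(a/\sqrt y)\,dy\Big\}, \tag{2.2}$$

whose Lévy measure gives mass $\Lambda(a/\sqrt y)$ to $(y,\infty)$. Put $R_a=a^T\Sigma a+T_a$. Then $a^TY$ has the law of $\sqrt{R_a}\,G$, and $R_{ta}$ has the law of $t^2R_a$.

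If $Y$ is nondegenerate and $a\ne0$, then either $a^T\Sigma a>0$ or $\Lambda$ grows at least linearly along the ray through $a$. In both cases $\mathbb Ee^{-sR_a}\le e^{-c\sqrt s}$ for some $c>0$ and all large $s$. Hence $R_a>0$ almost surely, and all its negative moments are finite.

A *regular scale factor* is a variable $W>0$, independent of $Y$, such that $\log W$ is constant or has a log-concave density. Lognormal, gamma and Pareto variables are examples, as are their powers and independent products.

## 3. Convexity theorem and smoothness theorem

The first theorem says that each contour records the corresponding quantile of every projection.

**Theorem 3.1.** *Let $X=WY$, where $Y$ is nondegenerate and has a convex jump rate, and $W$ is a regular scale factor. For every $p\in(0,1/2)$, the function $q_p$ is a norm. In particular,*

$$q_p(a+b)\le q_p(a)+q_p(b),\qquad a,b\in\mathbb R^d.$$

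*Moreover, $q_p$ is the support function of $D(p)$, and every tangent halfspace of $D(p)$ has probability $p$.*

No moment is assumed, and $X$ need not be infinitely divisible. The theorem does not exclude corners, since independent Cauchy coordinates satisfy its assumptions and have cubes as contours. In that example $a^TY$ has the same law for all $a$ in a face of the $\ell_1$ ball. The next theorem shows that this is the only way in which a corner can arise.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the following are equivalent.*

(i) *$D(p)$ is smooth for some $p\in(0,1/2)$.*

(ii) *$D(p)$ is smooth for every $p\in(0,1/2)$.*

(iii) *There is no segment of positive length in $\mathbb R^d$ on which the law of $a^TY$ is constant as a function of $a$.*

*These conditions hold if $\mathbb E|Y|<\infty$. When they hold, $P$ is the only probability distribution on $\mathbb R^d$ with depth $d(\cdot,P)$.*

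The assumption on the jumps can be checked for several standard models.

**Corollary 3.1.** *Let $Y=\sum_{j=1}^nA_jY_j$ be nondegenerate, where the $A_j$ are matrices and the $Y_j$ are independent vectors, each of one of the following types.*

(a) *$Y_j=\sqrt\tau\,G$, where $\tau\ge0$ is infinitely divisible with a Lévy density $\pi$ such that $y^{3/2}\pi(y)$ is nonincreasing. This includes the normal law and the spherical generalized hyperbolic laws of index $\lambda\le-1/2$, among them the normal inverse Gaussian laws and the Student laws with at least one degree of freedom.*

(b) *$Y_j$ is symmetric and infinitely divisible, with Lévy measure $r^{-2}g(r^2,\theta)\,dr\,\varsigma(d\theta)$ in polar coordinates, where each $g(\cdot,\theta)$ is completely monotone. This includes the symmetric stable and tempered stable laws [19] of index $\alpha\in[1,2)$.*

*Then $Y$ has a convex jump rate. If the $Y_j$ have finite means, then for every regular scale factor $W$ the contours $D(p)$, $0<p<1/2$, of $WY$ are smooth and characterize its distribution.*

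These distributions are in general not covered by [2,14]. For example, a symmetric normal inverse Gaussian density is of order $t^{-3/2}e^{-\gamma t}$ at infinity. The joint density of two independent copies has this order at $(t,0)$ and $(0,t)$, but order $t^{-3}e^{-\gamma t}$ at the midpoint. Its level sets are therefore not all convex.

Some convexity of the jumps is unavoidable in a result that is stable under independent products.

**Theorem 3.3.** *Let $(Y_\tau)$ be a symmetric Lévy process with Lévy measure $\nu$, in any dimension, and let $(Y'_\tau)$ be an independent copy. Suppose that the quantiles $q_p$ of $(Y_\tau,Y'_\tau)$ are convex for all $\tau>0$ and $p\in(0,1/2)$. Then $a\mapsto\nu\{x:a^Tx>1\}$ is convex.*

For an infinitely divisible law of the form (2.1), this function equals $\frac12\mathbb E\Lambda(|G|a)$ with $G$ univariate. Thus the necessary and the sufficient conditions differ by one Gaussian average. We do not know whether the necessary condition is always sufficient. Liu and Mao [13] use concavity of the same transformed Lévy tail, in one dimension, for diversification inequalities. For the classical tempered stable family our two conditions agree.

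**Corollary 3.2.** *Let the coordinates of $(Y_\tau)$ in $\mathbb R^d$, $d\ge2$, be independent symmetric pure-jump Lévy processes with Lévy density $|x|^{-1-\alpha}e^{-|x|}$, where $0<\alpha<2$. The contours $D(p)$ of $Y_\tau$ are smooth for all $\tau>0$ and $p\in(0,1/2)$ if and only if $\alpha\ge1$.*

The proof of Theorem 3.1 selects one jump of the random variance by size-biased sampling [18] and moves it into the Gaussian part. This bounds a Hessian from below by an average of similar Hessians with a steeper weight. After many steps the weight is nearly a point mass, which can be treated directly. The scheme is inspired by the local-to-global argument of Oppenheim [17] and by Eldan's stochastic localization [8]. The splitting of intervals in Step 5 is borrowed from the localization method; see [9].

## Appendix. Proofs of the theorems

### A.1. Proof of Theorem 3.1

We prove the following statement, which is also needed for Theorem 3.2.

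**Proposition A.1.** *Let $Y$ be nondegenerate with a convex jump rate. Let $V>0$ be independent of $R_a$, and suppose that $\log V$ has a positive log-concave density on $\mathbb R$. Then each quantile of $\sqrt{VR_a}$ is a convex function of $a$.*

In Steps 1–5 we make two regularity assumptions. Evenness of $\Lambda$ is not used there.

(R1) $\Lambda$ is smooth and convex, vanishes near $0$, and equals $L|a|-L'$ for large $|a|$, with $L>0$.

(R2) $1/V$ has a density $w_0$ that is smooth and positive on an interval $[t_1,t_2]\subset(0,\infty)$ and zero elsewhere. The function $tw_0'(t)/w_0(t)$ is nonincreasing on this interval.

For $z=(a,\sigma)$ with $a\ne0$ and $\sigma>0$, and for a weight $w$, put

$$U(z,t)=\mathbb P[T_a+\sigma^2>t],\qquad U_w(z)=\int w(t)U(z,t)\,dt.$$

Our aim is to show that

$$e^T\nabla U_{w_0}(z)=0\quad\Longrightarrow\quad e^T\nabla^2U_{w_0}(z)\,e\ge0. \tag{A.1}$$

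Fix $a\neq0$ and $x_0>0$. Constants denoted by $C$ depend only on $\Lambda,w_0,a,x_0$.

**Step 1. Basic identities.** Let $\partial$ denote differentiation in $a$ in a direction $c\in\mathbb R^d$. For $y>0$ put

$$k_0(y)=\Lambda(a/\sqrt y),\qquad k_1=\partial k_0,\qquad k_2=\partial^2k_0,\qquad \kappa=-yk_0',\qquad A(y)=\nabla^2\Lambda(a/\sqrt y).$$

Then $\kappa\ge0$, the matrix $A$ is positive semidefinite, and

$$yk_2=c^TAc,\qquad 2(yk_1)'=k_1-\frac{a^TAc}{y},\qquad -\kappa'=\frac{\kappa}{2y}+\frac{a^TAa}{4y^2}. \tag{A.2}$$

The functions $k_i$ and $\kappa$ vanish for large $y$ and are $O(y^{-1/2})$ near zero.

By (R1), the characteristic function of $T_a$ at $\omega$ decays exponentially in $\sqrt{|\omega|}$, locally uniformly in $a\ne0$. The $a$-derivatives of its exponent are $O(|\omega|)$. Fourier inversion shows that $T_a$ has a density $f(r)$ that is jointly smooth in $a\ne0$ and $r\in\mathbb R$. Set

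$$h(r)=\partial\,\mathbb P[T_a>r],\qquad j(r)=\partial^2\,\mathbb P[T_a>r],$$

and, for $\xi\in\mathbb R$,

$$\ell=h+\xi f,\qquad J=j-2\xi h'-\xi^2f'.$$

All these functions vanish for $r\le0$. With hats denoting Laplace transforms, (2.2) gives

$$\hat f=e^{-s\hat k_0},\qquad \hat\ell=(\hat k_1+\xi)\hat f,\qquad \hat J=\big(\hat k_2-s(\hat k_1+\xi)^2\big)\hat f.$$

Applying $-d/ds$ and using (A.2), we obtain

$$rf=\kappa*f,\qquad rJ=\kappa*J+(c^TAc)*f+\frac{a^TAc}{y}*\ell+\xi\ell. \tag{A.3}$$

Here $*$ is convolution on the half-line.

There is $r_0>0$ such that $k_0(y)=L|a|/\sqrt y-L'$ for $y\le r_0$, also at points near $a$. On the event $T_a\le r_0$ no jump exceeds $r_0$. Therefore

$$\mathbb P[T_a\le r]=e^{L'}\,\mathbb P[|a|^2S_0\le r],\qquad r\le r_0, \tag{A.4}$$

for a fixed positive $1/2$-stable variable $S_0$. On $(0,r_0]$, then, $f$ is a multiple of $r^{-3/2}e^{-b/r}$ with $b>0$, and $h/f=2r\,a^Tc/|a|^2$. The first identity in (A.3) now shows that $f>0$ on $(0,\infty)$. Consequently, on $(0,t_2]$,

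$$\Big|\frac hf\Big|+\Big|\Big(\frac hf\Big)'\Big|\le C|c|,\qquad -C\le\frac{f'}f\le\frac C{r^2},\qquad -\Big(r\frac d{dr}\Big)^2\log f\ge\frac br-C. \tag{A.5}$$

**Step 2. A fixed threshold.** We claim that

$$J\ge-(\ell^2/f)'\quad\text{on }(0,\infty). \tag{A.6}$$

Put $Q=j+(h^2/f)'-h^2/(2rf)$. Since

$$J=Q+\frac{h^2}{2rf}-\Big(\frac{\ell^2}f\Big)',$$

it suffices to prove $Q\ge0$.

Let $N$ be the quantile of $\sqrt{T_a}$, as a function of $a$, at the level for which $N^2=r$ at the given point. Implicit differentiation gives $Q(r)=2f(r)N\,\partial^2N$. By (A.4), $Q\ge0$ on $(0,r_0]$.

As $N$ is homogeneous of degree one, $Q$ does not change when $c$ is replaced by $c+\rho a$. This replacement adds $2\rho rf$ to $h$. For a given $r$ we may therefore assume $h(r)=0$, so that $Q(r)=j(r)$.

Apply (A.3) with $\xi=0$, insert $j\ge Q-(h^2/f)'$ in the convolution, and integrate by parts. The boundary terms vanish because $(h^2/f)(r-y)$ is $O(y^2)$ as $y\to0$ and tends to zero as $y\to r$. Writing $\mu(y)=(h/f)(r-y)$ and using (A.2), we get

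$$rQ(r)\ge(\kappa*Q)(r)+\int_0^rf(r-y)\Big(c+\frac{\mu a}{2y}\Big)^TA\Big(c+\frac{\mu a}{2y}\Big)dy\ge(\kappa*Q)(r).$$

Choose $\eta>0$ with $\int_0^\eta\kappa<r_0$. Suppose $Q\ge0$ on $(0,r_1]$, where $r_1\ge r_0$. The maximum $m$ of the negative part of $Q$ on $[r_1,r_1+\eta]$ satisfies $r_0m\le m\int_0^\eta\kappa$, so $m=0$. Induction proves (A.6).

**Step 3. Moving one jump to the Gaussian part.** Let $w$ be smooth and positive on a closed subinterval of $[t_1,t_2]$ and zero elsewhere. Write $tw$ for the weight $t\mapsto tw(t)$, and put

$$\langle g\rangle_w(x)=\int w(t)g(t-x)\,dt.$$

Let $x=\sigma^2$, and describe a direction $e=(c,\gamma)$ by $(c,\xi)$, where $\xi=2\sigma\gamma$. The first and second derivatives of $U_w$ along $e$ are

$$G_w(x;c,\xi)=\langle\ell\rangle_w(x),\qquad H_w(x;c,\xi)=\langle J\rangle_w(x)+\frac{\xi^2}{2x}\langle f\rangle_w(x).$$

The radial direction $e=z$ corresponds to $(c,\xi)=(a,2x)$, and

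$$E_w(x):=z^T\nabla U_w(z)=2\langle f\rangle_{tw}(x).$$

The first identity in (A.3) gives

$$E_{tw}(x)=xE_w(x)+\int_0^\infty\kappa(y)E_w(x+y)\,dy. \tag{A.7}$$

Suppose that $E_w(x)>0$ and $G_w(x;c,\xi)=0$. Define $\xi_y$ by $G_w(x+y;c,\xi_y)=0$. We claim that

$$H_{tw}(x;c,\xi)\ge xH_w(x;c,\xi)+\int\kappa(y)H_w(x+y;c,\xi_y)\,dy. \tag{A.8}$$

Here and below, $y>0$ is restricted so that $x+y$ lies below the right endpoint of the support of $w$. Beyond that point all brackets vanish.

Put $v(y)=\langle f\rangle_w(x+y)>0$ and $\mu(y)=\langle\ell\rangle_w(x+y)/v(y)$. Then $\xi_y=\xi-\mu(y)$. The function $\mu$ is smooth, bounded by (A.5), and zero at $y=0$. From (A.3),

$$H_{tw}(x;c,\xi)=xH_w(x;c,\xi)+\int\kappa\Big[\langle J\rangle_w(x+y)+\frac{\xi^2v}{2x}\Big]dy+\int v\Big[c^TAc+\frac{\mu\,a^TAc}y\Big]dy.$$

Since $\langle g'\rangle_w=-\langle g\rangle_w'$, we also have

$$\langle J\rangle_w(x+y)=H_w(x+y;c,\xi_y)-\frac{(\xi-\mu)^2v}{2(x+y)}+(\mu^2v)'.$$

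Integrate $\kappa(\mu^2v)'$ by parts. There are no boundary terms, as $\mu=O(y)$ at zero and $v$ vanishes at the other end. By (A.2), the left side of (A.8) minus its right side equals

$$\int\frac{\kappa v}2\Big[\frac{\mu^2}y+\frac{\xi^2}x-\frac{(\xi-\mu)^2}{x+y}\Big]dy+\int v\Big(c+\frac{\mu a}{2y}\Big)^TA\Big(c+\frac{\mu a}{2y}\Big)dy.$$

The first integrand is nonnegative by the Cauchy–Schwarz inequality, and the second by the convexity of $\Lambda$. This proves (A.8).

**Step 4. Steep weights.** Fix $\delta\in(0,1/t_2]$. For $n\ge0$ and a closed interval $I\subset[t_1,t_2]$, let

$$w_{n,I}(t)=w_0(t)(1+\delta t)^{-n}\mathbf 1_I(t).$$

Let $\varepsilon_n\in[0,\infty]$ be the infimum of the numbers $\varepsilon\ge0$ such that

$$H_w(x;c,\xi)\ge-\varepsilon|c|^2E_w(x)$$

for all $I$, all $x\ge x_0$ and all $(c,\xi)$ with $G_w(x;c,\xi)=0$, where $w=w_{n,I}$. If $E_w(x)=0$, both sides vanish. We claim that, for fixed $\delta$,

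$$\varepsilon_n=O(n^{-1/4}). \tag{A.9}$$

Let $r,r'$ be independent with density proportional to $w(x+r)f(r)$, and put $\psi=\ell/f$. The condition $G_w=0$ says that $\mathbb E\psi(r)=0$. By (A.5), $\psi$ is Lipschitz with constant $C|c|$. Hence (A.5) and (A.6) give

$$\frac{H_w}{\langle f\rangle_w}\ge-\mathbb E\Big[2\psi\psi'+\psi^2\frac{f'}f\Big]\ge-C|c|^2(\eta+\eta^2),\qquad \eta^2=\mathbb E\Big(1-\frac{r'}r\Big)^2.$$

The variable $\log r$ has a density $e^{-\Theta}$ on an interval. By (A.5) and (R2),

$$\Theta''\ge\frac br+\frac{n\delta r}4-C\ge\sqrt{bn\delta}-C=:\alpha_n.$$

When $\alpha_n>0$, the Brascamp–Lieb inequality [3] bounds the variance of every exponential tilt of this density by $1/\alpha_n$. It follows that $\mathbb E(r'/r)^2\le e^{4/\alpha_n}$. Since $\mathbb E(r'/r)\ge1$, we obtain

$$\eta^2\le e^{4/\alpha_n}-1=O(n^{-1/2}),$$

uniformly in $I$ and $x$. Finally $E_w\ge2x_0\langle f\rangle_w$, and (A.9) follows.

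**Step 5. Descent in $n$.** Let $w=w_{n,I}$ and $x\ge x_0$, and suppose $G_w(x;c,\xi)=0$. The function

$$\Gamma(t)=\int_{-\infty}^tw(s)\ell(s-x)\,ds$$

vanishes at both ends of $I$. At almost every point of $I\cap\{\Gamma=0\}$ we have $\ell(t-x)=0$, and there the integrand of $H_w$ is nonnegative by (A.6). On each component of $\{\Gamma\ne0\}$, the restricted weight again satisfies $G=0$. Both $H_w$ and $E_w$ are additive over these components. To bound $\varepsilon_n$, it therefore suffices to treat one component. Changing the sign of $e$ if necessary, we assume that $\Gamma\ge0$ on $I=[\alpha,\beta]$ and that $E_w>0$.

Put $\tilde w=w_{n+1,I}$ and $\rho=G_{\tilde w}(x;c,\xi)/E_{\tilde w}(x)$. Integration by parts gives

$$\rho E_{\tilde w}=\delta\int_I\frac{\Gamma(t)}{(1+\delta t)^2}\,dt\ge0. \tag{A.10}$$

The condition $G_w=0$ and (A.5) imply $|\xi|\le C|c|$, and so $|\ell|\le C|c|f$. Since $w-\tilde w=\delta t\tilde w$, we also have

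$$0\le\rho\le C\delta|c|. \tag{A.11}$$

Write $\mathcal H=\nabla^2U_w(z)$. The homogeneity $U(sz,s^2t)=U(z,t)$ gives

$$z^T\nabla^2U(z,t)\,e=-\ell(t-x)-2t\ell'(t-x).$$

For $e=z$ we have $\ell(t-x)=2tf(t-x)$. The lower bound on $f'/f$ in (A.5) then yields $z^T\mathcal Hz\le C_1E_w$, where $C_1\ge1$ depends only on $\Lambda,w_0,a$.

For the given direction $e$, put $\lambda=(tw)'/w$ on $I$. Two integrations by parts give

$$z^T\mathcal He=-2\int_Itw(t)\ell'(t-x)\,dt=2\alpha\Gamma'(\alpha+)-2\beta\Gamma'(\beta-)-2\int_I\lambda'\Gamma\,dt.$$

The boundary terms contribute a nonnegative amount, because $\Gamma\ge0$ and $\Gamma(\alpha)=\Gamma(\beta)=0$. By (R2), $\lambda'\le-n\delta(1+\delta t)^{-2}$. Thus (A.10) gives

$$z^T\mathcal He\ge2n\rho E_{\tilde w}\ge n\rho E_w.$$

With $e_0=e-\rho z$, it follows that

$$e^T\mathcal He=e_0^T\mathcal He_0+2\rho\,z^T\mathcal He-\rho^2z^T\mathcal Hz\ge e_0^T\mathcal He_0+(2n-C_1)\rho^2E_w.$$

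By the choice of $\rho$, the direction $e_0$ satisfies $G_{\tilde w}=0$. Suppose $\varepsilon_{n+1}<\infty$. Write $w=\tilde w+\delta t\tilde w$ and apply (A.8) to $\tilde w$, then the definition of $\varepsilon_{n+1}$, and then (A.7). This gives

$$e_0^T\mathcal He_0\ge-\varepsilon_{n+1}|c-\rho a|^2E_w.$$

Altogether,

$$\frac{H_w(x;c,\xi)}{E_w(x)}\ge-\varepsilon_{n+1}(|c|+\rho|a|)^2+(2n-C_1)\rho^2. \tag{A.12}$$

Let $n_0=\lceil C_1\rceil$. For $n\ge n_0$ and $B>0$, the Cauchy–Schwarz inequality gives

$$(|c|+\rho|a|)^2\le\Big(B+\frac{|a|^2}n\Big)\Big(\frac{|c|^2}B+n\rho^2\Big).$$

By (A.12), therefore, $\varepsilon_{n+1}\le(B+|a|^2/n)^{-1}$ implies $\varepsilon_n\le1/B$.

Choose any $B_{n_0}>0$ and set $B_{n+1}=B_n+|a|^2/n$. Then $B_n=O(\log n)$, so (A.9) gives $\varepsilon_n\le1/B_n$ for large $n$. Descending, we find $\varepsilon_{n_0}\le1/B_{n_0}$. As $B_{n_0}$ was arbitrary, $\varepsilon_{n_0}=0$.

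For $n<n_0$, (A.11) and (A.12) give $\varepsilon_n\le(1+C\delta)^2\varepsilon_{n+1}+C\delta^2$. Since $n_0$ does not depend on $\delta$, we get $\varepsilon_0\le C\delta^2$. But $\varepsilon_0$ does not depend on $\delta$ either, so $\varepsilon_0=0$. As $a$ and $x_0$ were arbitrary, (A.1) is proved.

**Step 6. Convexity and approximation.** Still assuming (R1) and (R2), fix $p\in(0,1)$ and define $N(z)$ by $U_{w_0}(z/N(z))=p$. This is the $(1-p)$-quantile of $\sqrt{V(T_a+\sigma^2)}$. We have $E_{w_0}>0$ wherever $U_{w_0}<1$. Hence $N$ is smooth, homogeneous of degree one and nondecreasing in $\sigma$.

At a point with $N(z)=1$ we have $\nabla^2N\,z=0$. For $e$ tangent to the level set,

$$e^T\nabla^2N\,e=\frac{e^T\nabla^2U_{w_0}\,e}{E_{w_0}}\ge0.$$

So $\nabla^2N$ is positive semidefinite. Consequently, for each $\eta>0$, the function $N\big(a,\sqrt{a^T\Sigma a+\eta}\big)$ is convex on every segment that avoids $a=0$.

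Now let $\Lambda$ be general. Write it as the supremum of affine functions $l_1,l_2,\dots$. Mollifying $\max(0,l_1-1/n,\dots,l_n-1/n)$ with a sufficiently small radius gives smooth convex functions $\Lambda_n^0$. They vanish near zero, satisfy $0\le\Lambda_n^0\le\Lambda$, and converge pointwise to $\Lambda$. Choose $L_n>1$ larger than the Lipschitz constant of $\Lambda_n^0$.

Let $\chi$ be smooth and convex, with $\chi(s)=0$ for $s\le-1$ and $\chi(s)=s$ for $s\ge1$. Put

$$\Lambda_n(a)=\Lambda_n^0(a)+\chi\big(L_n|a|-nL_n^2-1-\Lambda_n^0(a)\big).$$

The map $(u,v)\mapsto u+\chi(v-u)$ is convex and nondecreasing in both variables, so $\Lambda_n$ satisfies (R1). Moreover,

$$0\le\int_0^\infty(\Lambda_n-\Lambda_n^0)(a/\sqrt y)\,dy\le\int_0^\infty\big(L_n|a|/\sqrt y-nL_n^2\big)_+dy=\frac{|a|^2}n.$$

By (2.2) and dominated convergence, the corresponding variables converge in law to $T_a$.

Similarly, convolving the law of $\log V$ with a narrow normal law and conditioning on a long compact interval gives variables that satisfy (R2) and converge in law to $V$. For $a\ne0$, the distribution function of $\sqrt{VR_a}$ is continuous and strictly increasing on $(0,\infty)$. The quantiles therefore converge as the approximations improve and $\eta\to0$. Their limit is convex on segments avoiding zero. On the remaining segments, convexity follows from evenness and homogeneity. This proves Proposition A.1.

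To obtain Theorem 3.1, take $V=W^2G^2$ with $G$ univariate. The variable $\log G^2$ has a positive log-concave density, and hence so does $\log V$. The number $q_p(a)$ is the $(1-2p)$-quantile of $\sqrt{VR_a}$, so $q_p$ is a norm. For $a\ne0$, the variable $a^TX$ has a positive density. Thus, as in [11],

$$D(p)=\{x:a^Tx\le q_p(a)\text{ for all }a\}.$$

A norm is the support function of the set it defines in this way. The tangent halfspaces are therefore the sets $\{x:a^Tx\ge q_p(a)\}$, $a\neq0$, and each has probability $p$. ∎

### A.2. Proof of Theorem 3.2

A symmetric convex body is smooth if and only if its support function is not constant on any segment of positive length. Thus (i) implies (iii), and clearly (ii) implies (i).

To show that (iii) implies (ii), suppose that $q_p(a_t)=1$ for $a_t=(1-t)a_0+ta_1$, $0\le t\le1$. We prove that the law of $R_{a_t}$ does not depend on $t$.

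Let $\nu_t$ be the law of $-\log(W\sqrt{R_{a_t}})$, and write $\nu_t(\varphi)=\int\varphi\,d\nu_t$. Call a smooth distribution function $K$ *admissible* if $K'>0$ and $(\log K')''<0$ on $\mathbb R$. The distribution function $K_0$ of $\log|G|$ is admissible, and $\nu_t(K_0)=1-2p$ for all $t$.

We claim that if $K$ is admissible and $\nu_t(K)$ does not depend on $t$, then

$$\nu_t=\frac{(1-t)\nu_0+t\theta\nu_1}{1-t+t\theta},\qquad\text{where }\theta=\frac{\nu_0(K')}{\nu_1(K')}. \tag{A.13}$$

Indeed, let $\varphi\in C_c^\infty(\mathbb R)$. For small $|\eta|$, the function $K_\eta=K+\eta\varphi$ is admissible. Define $s_\eta(t)$ by

$$\nu_t\big(K_\eta(s_\eta(t)+\cdot)\big)=\nu_0(K).$$

Then $e^{s_\eta(t)}$ is a fixed quantile of $We^Z\sqrt{R_{a_t}}$, where $Z$ is independent with distribution function $K_\eta$. By Proposition A.1 it is convex in $t$. Also $s_0=0$, and

$$\lim_{\eta\to0}\frac{e^{s_\eta(t)}-1}\eta=-\frac{\nu_t(\varphi)}{\nu_t(K')}.$$

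The quotient is convex in $t$ for $\eta>0$ and concave for $\eta<0$, so its limit is affine. Hence the measure $\nu_t/\nu_t(K')$ is affine in $t$. Normalizing it gives (A.13).

Apply (A.13) to $K_0$, let $\theta$ be the resulting constant, and suppose $\nu_0\ne\nu_1$. If $\nu_0(\varphi)=\nu_1(\varphi)$, the claim applies to $K_0+\eta\varphi$ as well. The weights in (A.13) are unique, so $\nu_0(\varphi')=\theta\nu_1(\varphi')$. By linear algebra there is a real $\beta$ with

$$\nu_0(\varphi')-\theta\nu_1(\varphi')=\beta\big(\nu_1(\varphi)-\nu_0(\varphi)\big),\qquad\varphi\in C_c^\infty(\mathbb R).$$

A cutoff argument extends this to $\varphi(y)=e^{\zeta y}$ with $\zeta$ purely imaginary.

For such $\varphi$ we have $\nu_t(\varphi)=\mathbb E[W^{-\zeta}]\,M_t(\zeta)$, where $M_t(\zeta)=\mathbb ER_{a_t}^{-\zeta/2}$. The first factor is nonzero for small $|\zeta|$. The function $M_t$ is analytic for $\operatorname{Re}\zeta>0$ and continuous up to the imaginary axis. Such a function is determined by its values on an interval of that axis. Hence, for $\operatorname{Re}\zeta\ge0$,

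$$(\zeta+\beta)M_0=(\theta\zeta+\beta)M_1,\qquad M_t=\frac{(1-t)M_0+t\theta M_1}{1-t+t\theta}.$$

Since $\nu_0\ne\nu_1$, we have $\theta\ne1$. The case $\beta<0$ is excluded by taking $\zeta=-\beta$, and the case $\beta=0$ by letting $\zeta\to0$. So $\beta>0$. With $u=1-t+t\theta$, we find

$$\frac1{M_t(1)}=\frac{1+\beta}{M_1(1)}\cdot\frac u{\theta+\beta u},$$

which is strictly concave in $t$.

On the other hand,

$$s^{-1}\,\mathbb P\big[|G|\sqrt{R_{a_t}}\le s\big]\to\sqrt{2/\pi}\,M_t(1)\qquad(s\downarrow0).$$

Thus $1/M_t(1)$ is a limit of positive multiples of quantiles of $|G|\sqrt{R_{a_t}}$. It is convex by Proposition A.1, a contradiction. Therefore $\nu_0=\nu_1$, and (A.13) gives $\nu_t=\nu_0$. As above, $M_t=M_0$, so the laws of $R_{a_t}$ and $a_t^TY$ are constant. This proves the equivalence.

If $\mathbb E|Y|<\infty$, the function $a\mapsto\mathbb E\sqrt{1+(a^TY)^2}$ is finite. It is strictly convex because $Y$ is nondegenerate, so (iii) holds.

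The last assertion is an instance of the characterization in [12,16]. We include the argument to show that the competing distribution $\tilde P$ is unrestricted. Suppose $d(\cdot,\tilde P)=d(\cdot,P)$, and let $H=\{x:a^Tx\ge q_p(a)\}$ touch $D(p)$ at $y$. Then $y$ has depth $p$, so $\tilde P(H)\ge p$.

Choose halfspaces with $y$ on their boundaries whose $\tilde P$-masses tend to $p$ and whose unit normals converge. By Fatou's lemma, the limiting open halfspace $H'$ has $\tilde P(H')\le p$. Its points therefore have depth at most $p$. Interior points $x$ of $D(p)$ have depth greater than $p$, because $u\mapsto\mathbb P[u^TX\ge u^Tx]$ is continuous on the unit sphere and exceeds $p$ there. So $H'$ misses the interior of $D(p)$, and smoothness forces $H'=\operatorname{int}H$.

As $p$ varies, we obtain

$$\tilde P\{x:a^Tx>t\}\le\mathbb P[a^TX>t]\le\tilde P\{x:a^Tx\ge t\},\qquad a\ne0,\ t>0.$$

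Applied to $a$ and $-a$, this shows that all projections of $\tilde P$ and $P$ agree. The Cramér–Wold theorem gives $\tilde P=P$. ∎

### A.3. Proof of Corollary 3.1

It suffices to show that each type has a convex jump rate.

In case (a), (2.1) holds with $\Sigma$ given by the drift of $\tau$ and with $\Lambda(a)=\phi(|a|)$, where $\phi(t)=\int_{1/t^2}^\infty\pi(y)\,dy$. The derivative $\phi'(t)=2t^{-3}\pi(t^{-2})$ is nonnegative and nondecreasing, so $\Lambda$ is convex.

For a generalized hyperbolic law of index $\lambda<0$, the variable $\tau$ is generalized inverse Gaussian with parameters $\delta>0$ and $\gamma\ge0$. The formula for its Lévy density [1], after a change of variable, reads

$$y^{3/2}\pi(y)=\text{const}\cdot e^{-\gamma^2y/2}\int_0^\infty\frac{e^{-s^2/(2\delta^2)}}{B(s/\sqrt y)}\,ds,\qquad B(t)=t\big(\mathsf J_{|\lambda|}^2(t)+\mathsf Y_{|\lambda|}^2(t)\big),$$

where $\mathsf J$ and $\mathsf Y$ are the Bessel functions. For $|\lambda|\ge1/2$ the function $B$ is nonincreasing [23, §13.74], and hence so is $y^{3/2}\pi(y)$. The normal inverse Gaussian laws have $\lambda=-1/2$. The Student law with $m$ degrees of freedom has $\lambda=-m/2$ and $\gamma=0$.

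In case (b), Bernstein's theorem gives $g(r^2,\theta)=\int_{[0,\infty)}e^{-\beta^2r^2/2}\,m_\theta(d\beta)$. Subordinating Brownian motion by the Lévy density $\frac12y^{-3/2}\mathbf 1\{\beta^2y<1\}$ produces the Lévy density $(2\pi)^{-1/2}r^{-2}e^{-\beta^2r^2/2}$. Equating the two expressions for its exponent gives

$$\int_0^\infty(1-\cos rt)\,e^{-\beta^2r^2/2}\frac{dr}{r^2}=\frac12\sqrt{\frac\pi2}\int_0^\infty e^{-y/2}\big(|t|/\sqrt y-\beta\big)_+dy.$$

By Tonelli's theorem, (2.1) holds with the convex function

$$\Lambda(a)=\sqrt{\pi/2}\iint\big(|a^T\theta|-\beta\big)_+\,m_\theta(d\beta)\,\varsigma(d\theta).$$

It is finite because it is monotone along rays and (2.1) is finite.

For a stable or tempered stable law, $g(s,\theta)=s^{(1-\alpha)/2}g_0(\sqrt s,\theta)$ with $g_0(\cdot,\theta)$ completely monotone. This is completely monotone in $s$ when $\alpha\ge1$. The final assertion follows from Theorem 3.2. ∎

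### A.4. Proofs of Theorem 3.3 and Corollary 3.2

The argument is a symmetric case of an observation of Debreu and Koopmans [7] on sums of quasiconvex functions. Let $m=(a+b)/2$. Exchangeability and convexity give $q_p(m,m)\le q_p(a,b)$ for all $p\in(0,1/2)$. Hence, for $t>0$ and small $\tau$,

$$\mathbb P[m^TY_\tau+m^TY_\tau'>t]\le\mathbb P[a^TY_\tau+b^TY_\tau'>t].$$

Divide by $\tau$ and let $\tau\downarrow0$. The normalized tails converge to those of the Lévy measure at its continuity points [20, Corollary 8.9]. For all but countably many $t$, therefore,

$$2\nu\{x:m^Tx>t\}\le\nu\{x:a^Tx>t\}+\nu\{x:b^Tx>t\}.$$

Letting $t\downarrow1$ shows that $a\mapsto\nu\{x:a^Tx>1\}$ is midpoint convex. It is locally bounded, and hence convex. This proves Theorem 3.3.

In Corollary 3.2, the case $\alpha\ge1$ follows from Corollary 3.1(b), since the coordinates have finite means. Conversely, suppose that all contours are smooth. The vector $Y_\tau$ has a density and full support [20, Theorems 27.7 and 24.10]. For such a law, every tangent halfspace of a smooth contour $D(p)$ has probability $p$ [12, Theorem 3.1]. So $q_p$ is the support function of $D(p)$ and is convex.

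Theorem 3.3, applied to the first two coordinates, shows that $a\mapsto\int_{1/a}^\infty x^{-1-\alpha}e^{-x}\,dx$ is convex on $(0,\infty)$. Its derivative is $a^{\alpha-1}e^{-1/a}$, which is nondecreasing only if $\alpha\ge1$. ∎
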